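# SHARP ERROR ESTIMATES FOR FULLY DISCRETE PARABOLIC VARIATIONAL INEQUALITIES WITH UNBOUNDED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize a semilinear parabolic obstacle problem with control in $L^q$, where $q\ge2$ and $q>d/2+1$, by the implicit Euler method and linear finite elements on quasi-uniform meshes. We assume a convex domain with $W^{2,q}$ and dual $W^{2,q'}$ elliptic regularity, and a compatible obstacle and initial value in the natural Sobolev classes. The error is then $O((\tau+h^2)^{1-1/q})$ in $L^\infty(L^q)$ and $O(\tau^{1/2}+h)$ in $L^q(W^{1,q})$, without any relation between $h$ and $\tau$. For the heat operator, no better order than the first holds uniformly over a ball of controls, even in $L^1$. We deduce convergence for state-constrained control problems with exact discrete complementarity. Without state constraints, and for a strongly convex control cost $G(v)$, the optimal values converge with order $(\tau+h^2)^{1-1/q}$, which is also sharp in the worst case.

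**Key words.** Parabolic obstacle problem, Error estimates, Lower bounds, Unbounded controls, State constraints.

**AMS Classification:** 49M25, 65M15, 65K15

## 1. Introduction.

### 1.1. Statement of the problem.

This paper concerns the order of convergence of a fully discrete parabolic variational inequality whose control is only known to be bounded in $L^q$, and the consequences for optimal control.

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with boundary $\Gamma$. Put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. Let $Ay=-\sum_{j,k}D_j(a_{jk}(x)D_ky)$ be uniformly elliptic with Lipschitz coefficients, and let $b\ge0$ be a constant. The state $y=y(v)$ is defined by

$$\begin{gathered}y_t+Ay+f(y)=v+\theta\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\\ y\ge\psi,\qquad\theta\ge0,\qquad\theta\,(y-\psi)=0\quad\text{in }Q.\end{gathered}\tag{1.1}$$

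With $U_{ad}=\{v\in L^q(Q):\|v\|_{L^q(Q)}\le M\}$ and $M>0$, the control problem is

$$(\mathcal P)\quad\begin{cases}\text{minimize }\ J(y,v)=\displaystyle\int_Q\big(L(x,t,y)+G(x,t,v)\big)\,dx\,dt+\int_\Omega\ell(x,y(T))\,dx\\[2mm] \text{subject to }\ v\in U_{ad},\quad y=y(v),\quad F(x,t,y)\le0\ \text{ on }\overline Q.\end{cases}$$

Let $W^{2,1,q}(Q)=W^{1,q}(0,T;L^q(\Omega))\cap L^q(0,T;W^{2,q}(\Omega))$, and let $X$ be its subspace defined by the boundary condition in (1.1). We assume (H1)–(H4) throughout, and (H5) in Section 4.

**(H1)** $f:\mathbb R\to\mathbb R$ is Lipschitz.

**(H2)** $2\le q<\infty$ and $q>d/2+1$. We put $q'=q/(q-1)$.

**(H3)** For $g\in L^q(\Omega)$, the weak solution of $Aw+w=g$, $\partial w/\partial n_A+bw=0$, satisfies $\|w\|_{W^{2,q}}\le C\|g\|_{L^q}$. The solution of the adjoint problem satisfies the same estimate with $q'$ in place of $q$.

**(H4)** $\psi\in W^{2,1,q}(Q)$ and $\partial\psi/\partial n_A+b\psi\le0$ on $\Sigma$. Moreover $y_0\ge\psi(0)$, and $y_0=y^*(0)$ for some $y^*\in X$.

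**(H5)** $F,L,G$ are continuous on $\overline Q\times\mathbb R$, and $\ell$ on $\overline\Omega\times\mathbb R$. The functions $F,L,\ell$ are locally Lipschitz in $y$, uniformly in the other variables. $G$ is convex in $v$, and $|G|\le C(1+|v|^q)$. Problem $(\mathcal P)$ is feasible.

Assumption (H3) holds for every $q$ if $\Gamma$ is smooth. It holds for the Neumann Laplacian on a convex polygon with largest angle $\omega_0$ if $2-2/q<\pi/\omega_0$; see [9].

Problem $(\mathcal P)$ was studied by Bergounioux and Zidani [2]. They treat $\theta$ as a second control and discretize the resulting *equation*, with an $L^\infty(L^2)$ error of order $\tau^{1/2}+h\tau^{-1/2}$ [2, Theorem 3.2]. They then impose a bound on $\theta$, relax the constraints, complementarity included, by a fixed $\varepsilon$, and prove convergence without a rate to the relaxed problem [2, Theorem 4.1].

Our hypotheses are stronger than those listed in [2]. Conditions (H3) and (H4) secure the $W^{2,1,q}$ regularity which is used there, and which can fail at a corner or for a rough obstacle. The condition $q\ge2$ matters only for $d=1$. In (H5) we have added uniform Lipschitz and growth conditions.

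We discretize the *inequality* itself. With

$$\rho=\tau+h^2,\qquad \alpha=1-\frac{d+2}{2q},$$

our main result (Theorem 3.1) states that, for small $h$ and $\tau$ and uniformly for $v\in U_{ad}$,

$$\|y-y_\delta\|_{L^\infty(L^q)}\le C\rho^{1-1/q},\qquad\|y-y_\delta\|_{L^q(W^{1,q})}\le C\rho^{1/2}.$$

Interpolation gives the pointwise bound $C\rho^\alpha$. The exponent $1-1/q$ does not depend on $d$, and it is in general optimal even in $L^1(Q)$ (Theorem 3.2). For $(\mathcal P)$ we need neither a bound on $\theta$ nor a relaxation of complementarity, and we estimate the error in the optimal value (Theorem 4.1).

For parabolic equations, discrete maximal regularity gives the order $\tau+h^2$ in $L^q(Q)$, up to logarithms; see Leykekhman and Vexler [16]. For obstacle problems, energy methods give first order in $h$; see Johnson [12] and Gudi and Majumder [10]. In time they give order $1/2$ for square integrable data, and higher orders for data with time regularity [18]. Maximum-norm estimates were obtained by Fetter [8] under the regularity of the one-phase Stefan problem, and by Hafemeyer [11] for bounded controls. Christof and Meyer [5] showed by one-dimensional elliptic examples that the $L^2$ error need not be of second order. To our knowledge, the optimal order for data in $L^q$, $2<q<\infty$, has not been determined before.

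The proof has two parts. First we bound the discrete multiplier in $L^q$. For this we combine Falk's energy argument [7], weighted norms in the tradition of Nitsche [17], and a feedback by local averages borrowed from data assimilation [1]. Then we insert the multiplier into the continuous equation, as in a posteriori analysis [19], and test the error $e$ with $|e|^{q-2}e$. The resulting dissipation absorbs the error caused by imposing complementarity only at the nodes.

**Notation.** The norms of $L^p(\Omega)$ and $L^p(E)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,E}$, and $(\cdot,\cdot)$ is the product of $L^2(\Omega)$. Constants $c,C>0$ are independent of $h$, $\tau$ and $v\in U_{ad}$. They depend on $\psi$ and $y^*$ only through bounds for their norms in $W^{2,1,q}(Q)$.

Let $\tau=T/N$, $t_n=n\tau$, $I_n=]t_{n-1},t_n]$ and $\partial w^n=(w^n-w^{n-1})/\tau$. For $m\le N$ we put

$$\|w\|_{(k)}=\Big(\tau\sum_{n=1}^m\|w^n\|_{W^{k,q}}^q\Big)^{1/q},\qquad k=0,1,2,$$

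with $m=N$ unless stated otherwise. A sequence is identified with the function equal to $w^n$ on $I_n$.

### 1.2. Preliminaries.

Except in the examples, we replace $A$ by $A+I$ and $f(y)$ by $f(y)-y$. This changes neither (1.1) nor the scheme below. The form

$$a(w,z)=\int_\Omega\Big(\sum_{j,k}a_{jk}D_kwD_jz+wz\Big)dx+b\int_\Gamma wz\,ds$$

is then coercive. The trace inequality in $W^{1,1}(\Omega)$, applied to $wz$, gives

$$|a(w,z)|\le C\int_\Omega(|w|+|\nabla w|)(|z|+|\nabla z|)\,dx.\tag{1.2}$$

We write $D(A)$ for the set of $w\in W^{2,q}(\Omega)$ that satisfy the homogeneous boundary condition.

**Maximal regularity.** The semigroup associated with $a$ is analytic on $L^2$ and contractive on every $L^p$. By Lamberton's theorem [15] and (H3), the solution of $w_t+Aw=g$, $w(0)=0$, satisfies $\|w\|_X\le C\|g\|_{q,Q}$. The same holds for the adjoint equation with exponent $q'$.

The implicit Euler method inherits this estimate, uniformly in $\tau$ and $m$ [13, Theorem 3.1]. Subtracting the means of $y^*$ over the intervals $I_n$, we obtain

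$$\|\partial u\|_{(0)}+\|u\|_{(2)}\le C\big(1+\|\partial u+Au\|_{(0)}\big)\qquad\text{if }u^0=y_0\text{ and }u^1,\dots,u^m\in D(A).\tag{1.3}$$

**Embeddings.** The space $W^{2,1,q}(Q)$ embeds compactly into $C(\overline Q)$. It embeds continuously into $C^\alpha([0,T];C(\overline\Omega))$ and $C([0,T];W^{2-2/q,q}(\Omega))$ [14, Chapter II]. The Gagliardo–Nirenberg inequality $\|w\|_\infty\le C\|w\|_q^{1-d/(2q)}\|w\|_{W^{2,q}}^{d/(2q)}$ will be used in the form

$$\|w\|_q\le Cr^{1-1/q},\quad\|w\|_{W^{2,q}}\le Cr^{-1/q}\quad\Longrightarrow\quad\|w\|_\infty\le C'r^\alpha.\tag{1.4}$$

**Lemma 1.1.** *Let $B\subset\Omega$ be convex with positive measure and diameter at most $2r$, and let $e\in H^1(\Omega)\cap L^\infty(\Omega)$. There is $c_B\in\mathbb R$ such that*

$$\int_B|e-c_B|^q\le Cr^2\int_B|e|^{q-2}|\nabla e|^2.$$

*Proof -* Put $\Psi(s)=|s|^{q/2-1}s$, and let $\Psi(c_B)$ be the mean of $\Psi(e)$ over $B$. We have $|s-s'|^q\le C|\Psi(s)-\Psi(s')|^2$. The claim follows from Poincaré's inequality on convex sets, applied to $\Psi(e)$. ■

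## 2. The slack variable.

The following Lewy–Stampacchia bounds are classical [20]. We include the proof for our boundary condition.

**Proposition 2.1.** *i) For $v\in L^q(Q)$, system (1.1) has a unique solution $(y,\theta)\in X\times L^q(Q)$, and*

$$0\le\theta\le(\psi_t+A\psi+f(\psi)-v)^+.$$

*On $U_{ad}$, the map $v\mapsto y(v)$ is bounded into $X$ and sequentially continuous from the weak topology into $C(\overline Q)$.*

*ii) Let $\phi\in W^{2,q}(\Omega)$ satisfy $\partial\phi/\partial n_A+b\phi\le0$, and let $g\in L^q(\Omega)$. The solution $u$ of the variational inequality for $\tau^{-1}(\cdot,\cdot)+a(\cdot,\cdot)$ with obstacle $\phi$ and load $g$ belongs to $D(A)$, and*

$$\tau^{-1}u+Au=g+\sigma,\qquad0\le\sigma\le(\tau^{-1}\phi+A\phi-g)^+,\qquad\sigma(u-\phi)=0.$$

*Proof -* Put $k=(\psi_t+A\psi+f(\psi)-v)^+$ and $\beta_i(s)=\min\{1,(1-is)^+\}$ for $i\in\mathbb N$. Maximal regularity, Gronwall's lemma and Schauder's theorem give solutions $y_i$, bounded in $X$, of the first line of (1.1) with $\theta_i=k\beta_i(y_i-\psi)$.

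By (H4), $a(\psi,z)\le(A\psi,z)$ for $z\ge0$. Also $\theta_i=k$ where $y_i<\psi$. Testing with $z=(\psi-y_i)^+$ therefore gives $\frac d{dt}\|z\|_2^2\le C\|z\|_2^2$, so $y_i\ge\psi$. Since $0\le\theta_i\le k$ and $0\le\theta_i(y_i-\psi)\le k/i$, a subsequence converges to a solution with the stated bounds.

Uniqueness follows by testing the difference of two solutions with itself. Continuity follows from uniqueness and the compact embedding. Part ii) is proved in the same way, with $k=(\tau^{-1}\phi+A\phi-g)^+$. ■

## 3. Discretization of the variational inequality.

### 3.1. Finite element spaces and the scheme.

We use quasi-uniform triangulations of $\overline\Omega$ whose boundary cells may be curved, as in [2]. Each cell $K$ has diameter at most $h$ and contains a straight simplex with inradius at least $c_0h$. These simplices form a conforming triangulation with nodes $x_j$. Every point of $K$ is assumed to lie within distance $Ch^2$ of its simplex. On a polytope the cells are the simplices themselves. No acuteness condition is imposed.

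Let $\mathcal Y_h$ be the space of continuous, cellwise affine functions. We assume that it has a nodal basis $(\varphi_j)$, which is automatic on a polytope. Let $\Pi_h$ be the nodal interpolation and $P_h$ the $L^2$ projection.

The convex sets $B_j=\Omega\cap B(x_j,h)$ have measure comparable to $h^d$ and bounded overlap. Take $\varphi_j^*$ from the dual basis of the affine functions on one simplex with vertex $x_j$, and extend it by zero. Then $\varphi_j$ and $\varphi_j^*$ vanish outside $\overline B_j$, and

$$|\varphi_j|+h|\nabla\varphi_j|+h^d|\varphi_j^*|\le C,\qquad(\varphi_j^*,\chi)=\chi(x_j)\ \ \forall\chi\in\mathcal Y_h,\qquad(\varphi_j^*,1)=1.\tag{3.1}$$

The usual local inverse inequalities follow from (3.1). The operator $P_h$ is bounded in every $L^p$ [6], and standard approximation theory [4] gives

$$\begin{aligned}&\|w-\mathcal Iw\|_p+h\|\nabla(w-\mathcal Iw)\|_p\le Ch^2\|w\|_{W^{2,p}},&&(\mathcal I,p)=(\Pi_h,q),\ (P_h,q),\ (P_h,q'),\\&\|w-\mathcal Iw\|_q\le Ch^{2-2/q}\|w\|_{W^{2-2/q,q}},&&\mathcal I=\Pi_h,\ P_h,\\&\|w-\Pi_hw\|_\infty\le Ch^{2-d/q}\|w\|_{W^{2,q}}.\end{aligned}\tag{3.2}$$

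Here $2-2/q>d/q$ by (H2). The assumption on the cells gives

$$\chi\ge-Ch^2|\nabla\chi|\quad\text{a.e., if }\chi\in\mathcal Y_h\text{ has nonnegative nodal values}.\tag{3.3}$$

Section 3.2 uses only these properties. It therefore applies also to mapped linear elements on exact triangulations of smooth domains [3].

For $n\ge1$, let $v^n$ and $\psi^n$ be the means of $v$ and $\psi$ over $I_n$. Put

$$\psi^0=\psi(0),\qquad\psi_h^n=P_h\psi^n,\qquad y_h^0=\psi_h^0+\Pi_h(y_0-\psi^0).$$

Then $\|\partial\psi\|_{(0)}+\|\partial\psi_h\|_{(0)}+\|\psi\|_{(2)}\le C$, and

$$y_h^0(x_j)\ge\psi_h^0(x_j),\qquad\|y_h^0-y_0\|_q\le Ch^{2-2/q}.\tag{3.4}$$

Any other initial value in $\mathcal Y_h$ satisfying (3.4) could be used. For $n\ge1$ we seek $y_h^n\in\mathcal Y_h$ and numbers $\lambda_j^n$ such that

$$\begin{gathered}(\partial y_h^n,\chi)+a(y_h^n,\chi)=(g^n,\chi)+\sum_j\lambda_j^n\chi(x_j)\qquad\forall\chi\in\mathcal Y_h,\\(y_h^n-\psi_h^n)(x_j)\ge0,\qquad\lambda_j^n\ge0,\qquad\lambda_j^n\,(y_h^n-\psi_h^n)(x_j)=0,\end{gathered}\tag{3.5}$$

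where

$$g^n=v^n-f(y_h^n).\tag{3.6}$$

If $\tau\operatorname{Lip}(f)<1$, each step is a strongly monotone variational inequality. Hence the solution exists, is unique, and depends continuously on $v$.

We put $\delta=(h,\tau)$. We denote by $y_\delta=y_\delta(v)$ and $\psi_\delta$ the step functions with values $y_h^n$ and $\psi_h^n$. The multiplier is measured by

$$\Lambda^n=h^{-d}\sum_j\lambda_j^n\mathbf 1_{B_j}.$$

### 3.2. Error estimates.

**Lemma 3.1.** *(Stability) There is $h_0>0$ with the following property. Let $h\le h_0$ and $m\le N$, and let (3.5) hold for $1\le n\le m$ with arbitrary $g^n\in L^q(\Omega)$. Then there are $u^1,\dots,u^m\in D(A)$ such that*

$$\|u\|_{(2)}+h^{-2}\|y_h-u\|_{(0)}+h^{-1}\|y_h-u\|_{(1)}+\|\partial y_h\|_{(0)}+\|\Lambda\|_{(0)}\le C\big(1+\|g\|_{(0)}\big),\tag{3.7}$$

*where $C$ is independent of $h,\tau,m$ and $g$.*

*Proof -* We shall fix first a small $\kappa\in]0,1[$ and then a large $R\ge1$. Until a parameter is fixed, constants do not depend on it. Put

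$$s=Rh,\qquad H=s/\kappa,\qquad h_0=\kappa/R,$$

so that $h\le s\le H\le1$. We often omit the index $n$.

*Step 1: an auxiliary obstacle problem.* Take a maximal $\kappa s$-separated subset of $\overline\Omega$. Its Voronoi cells in $\Omega$ are convex, with diameter at most $2\kappa s$ and measure at least $c(\kappa s)^d$. Let $S$ be the operator of averaging over these cells.

We put $u^0=y_0$ and $e^n=y_h^n-u^n$, and define $u^n$ by

$$\partial u^n+Au^n=s^{-2}Se^n+\sigma^n,\qquad u^n\ge\psi^n,\quad\sigma^n\ge0,\quad\sigma^n(u^n-\psi^n)=0.\tag{3.8}$$

Since $S$ is an orthogonal projection, each step is a coercive variational inequality in $H^1(\Omega)$ and has a solution. We regard the bounded function $s^{-2}Se^n$ as part of the load. Proposition 2.1 ii) and $u^{n-1}\ge\psi^{n-1}$ then give $u^n\in D(A)$ and

$$\sigma^n\le|\partial\psi^n+A\psi^n|+s^{-2}|Se^n|.$$

By (1.3),

$$U:=1+\|\partial u\|_{(0)}+\|u\|_{(2)}+\|\sigma\|_{(0)}\le C\big(1+s^{-2}\|Se\|_{(0)}\big)<\infty.\tag{3.9}$$

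Put $w_h=y_h-\psi_h$ and $w=u-\psi$. We split $e=\xi+\eta$, where

$$\xi=w_h-\Pi_hw\in\mathcal Y_h,\qquad\eta=(\psi_h-\psi)+(\Pi_hw-w).$$

The function

$$Z=|g|+|\partial u|+|Au|+\sigma+|\partial\psi_h|+|\nabla\Pi_hw|+h^{-1}|\nabla\eta|+h^{-2}\big(|\eta|+|\psi_h-\psi|\big)$$

satisfies, by (3.2),

$$\|Z\|_{(0)}\le C\big(U+\|g\|_{(0)}\big).\tag{3.10}$$

*Step 2: weights.* For $\bar x\in\Omega$ put $\omega(x)=\exp(-|x-\bar x|/H)$ and $\|z\|_\omega^2=\int_\Omega\omega z^2$. Let

$$E=\|\nabla e\|_\omega+s^{-1}\|e\|_\omega.$$

We have $|\nabla\omega|\le\omega/H$, and $\omega$ varies by a bounded factor on every $B_j$ and every Voronoi cell. Hence, by Poincaré's inequality on these cells,

$$\|Se\|_\omega\le C\|e\|_\omega,\qquad\|e-Se\|_\omega\le C\kappa s\|\nabla e\|_\omega.\tag{3.11}$$

From (1.2) we get

$$|a(e,\omega z)|\le CE\big(\|\nabla z\|_\omega+h^{-1}\|z\|_\omega\big).\tag{3.12}$$

For $\chi\in\mathcal Y_h$ we have $\Pi_h(\omega\chi)=\omega(\chi+r_\chi)$, where $r_\chi=\sum_j(\omega(x_j)/\omega-1)\chi(x_j)\varphi_j$. On $B_j$, the factor $\omega(x_j)/\omega-1$ is bounded by $Ch/H$ and its gradient by $C/H$. Also $h^d\sum_j\omega(x_j)\chi(x_j)^2\le C\|\chi\|_\omega^2$ by (3.1). Therefore

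$$h\|\nabla\chi\|_\omega\le C\|\chi\|_\omega,\qquad\|r_\chi\|_\omega+h\|\nabla r_\chi\|_\omega\le C\frac hH\|\chi\|_\omega.\tag{3.13}$$

*Step 3: the time difference.* Take $\chi=\Pi_h(\omega\,\partial w_h^n)$ in (3.5). If $\lambda_j^n>0$, then $w_h^n(x_j)=0\le w_h^{n-1}(x_j)$; for $n=1$ this uses (3.4). Thus the multiplier term is nonpositive, and

$$(\partial w_h,\chi)\le(g-\partial\psi_h-Au,\chi)-a(e,\chi).$$

Since $h/H\le\kappa$, estimates (3.12) and (3.13) give

$$(1-C\kappa)\|\partial w_h\|_\omega^2\le C\big(\|Z\|_\omega+h^{-1}E\big)\|\partial w_h\|_\omega.$$

For small $\kappa$ we conclude that

$$\|\partial y_h\|_\omega+\|\partial e\|_\omega\le C\big(\|Z\|_\omega+h^{-1}E\big).\tag{3.14}$$

*Step 4: a weighted energy estimate.* Subtract (3.8) from (3.5) and take

$$\chi=\Pi_h(\omega\xi)=\omega(e+z),\qquad z=r_\xi-\eta.$$

If $\lambda_j>0$, then $\xi(x_j)=-w(x_j)\le0$. The multiplier term is again nonpositive, so

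$$\begin{aligned}(\partial e,\omega e)+a(e,\omega e)+s^{-2}(Se,\omega e)\le{}&(g,\omega e)-(\sigma,\omega e)\\&+\big[(g-\sigma-\partial e-s^{-2}Se,\omega z)-a(e,\omega z)\big]\\=:{}&\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}.\end{aligned}$$

By ellipticity, $b\ge0$, (3.11) and $H^{-1}=\kappa/s$, the left-hand side is at least

$$\tfrac12\partial\big(\|e^n\|_\omega^2\big)+(c-C\kappa)E^2.$$

Clearly $\mathrm{(I)}\le s\|g\|_\omega E$.

Where $\sigma>0$ we have $e=w_h+\psi_h-\psi$. Since $w_h=e-\eta+\Pi_hw$, property (3.3) gives $-e\le Ch^2(|\nabla e|+Z)$ there. Hence

$$\mathrm{(II)}\le Ch^2\|Z\|_\omega\big(E+\|Z\|_\omega\big).$$

By (3.13), $\|z\|_\omega+h\|\nabla z\|_\omega\le Ch(\kappa E+h\|Z\|_\omega)$. Together with (3.11), (3.12) and (3.14), this yields

$$\mathrm{(III)}\le C\big(E+h\|Z\|_\omega\big)\big(\kappa E+h\|Z\|_\omega\big).$$

We now fix $\kappa$ small, independently of $R$. Young's inequality gives

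$$\partial\big(\|e^n\|_\omega^2\big)+cs^{-2}\|e^n\|_\omega^2\le C\big(h^2\|Z^n\|_\omega^2+s^2\|g^n\|_\omega^2\big)=:d_n.\tag{3.15}$$

*Step 5: integration over $\bar x$.* Put $\gamma=(1+c\tau s^{-2})^{-1}$. Then $\tau\sum_{n\ge1}\gamma^n=s^2/c$, and (3.15) gives

$$\|e^n\|_\omega^2\le\gamma^n\|e^0\|_\omega^2+\tau\sum_{k=1}^n\gamma^{n-k+1}d_k.$$

By Young's convolution inequality with exponent $q/2\ge1$,

$$\tau\sum_{n=1}^m\|e^n\|_\omega^q\le Cs^2\|e^0\|_\omega^q+Cs^q\,\tau\sum_{n=1}^md_n^{q/2}.\tag{3.16}$$

Define a norm by $[z]^q=\int_\Omega(H^{-d/2}\|z\|_\omega)^q\,d\bar x$. Young's convolution inequality, applied to $z^2$ and the kernel $H^{-d}\exp(-|x|/H)$, gives $[z]\le C\|z\|_q$. Since $\kappa$ is fixed, we also have $|Sz(\bar x)|\le CH^{-d/2}\|z\|_\omega$, and hence $\|Sz\|_q\le C[z]$.

We integrate (3.16) over $\bar x$ and use (3.4) and (3.10):

$$\mathcal N:=s^{-2}\Big(\tau\sum_{n=1}^m[e^n]^q\Big)^{1/q}\le C\Big(s^{2/q-2}\|e^0\|_q+\frac hs\|Z\|_{(0)}+\|g\|_{(0)}\Big)\le C\Big(1+\|g\|_{(0)}+\frac UR\Big).$$

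On the other hand, (3.9) gives $U\le C(1+\mathcal N)$. None of these constants depends on $R$. Fixing $R$ large, we obtain

$$U+\mathcal N+\|Z\|_{(0)}\le C\big(1+\|g\|_{(0)}\big).$$

*Step 6: conclusion.* Now $h$, $s$ and $H$ are comparable. By the inverse inequality, $|\chi(\bar x)|\le Ch^{-d/2}\|\chi\|_\omega$, so $\|\chi\|_q\le C[\chi]$ on $\mathcal Y_h$. Thus $\|\xi\|_q\le C([e]+h^2\|Z\|_q)$. This bounds the second term of (3.7), and the inverse inequality bounds the third.

Taking the $L^q$ norm of (3.14) with respect to $\bar x$ bounds the fourth term. Finally, $\chi=\varphi_j$ in (3.5) and (1.2) give

$$\lambda_j=(\partial y_h+Au-g,\varphi_j)+a(e,\varphi_j)\le C\int_{B_j}\Big(|\partial y_h|+Z+h^{-1}(|e|+|\nabla e|)\Big).$$

Hölder's inequality and bounded overlap give the bound for $\Lambda$. ■

We return to the scheme (3.5)–(3.6). Since $y_h^m=y_h^0+\tau\sum_{n\le m}\partial y_h^n$, the lemma and (H1) give

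$$\|y_h^m\|_q^q\le C\Big(1+\tau\sum_{n=1}^m\|y_h^n\|_q^q\Big),\qquad1\le m\le N.$$

For small $\tau$, the discrete Gronwall inequality yields $\|g\|_{(0)}\le C$.

From now on, "$\delta$ small" means $h\le h_0$ and $\tau\le\tau_0$, with thresholds chosen so that this bound holds and $\rho\le\min\{1,T/2\}$. The left-hand side of (3.7), with $m=N$, is then bounded uniformly for $v\in U_{ad}$.

**Lemma 3.2.** *Let $\delta$ be small and $v\in U_{ad}$. Put $\theta_\delta=\sum_j\lambda_j^n\varphi_j^*$ on $I_n$. Let $\hat y$ be the weak solution, with the boundary condition of (1.1), of*

$$\hat y_t+A\hat y=\hat g:=v-f(y_\delta)+\theta_\delta,\qquad\hat y(0)=y_h^0.$$

*Then $\|\hat y-y_\delta\|_{q,Q}\le C\rho$.*

*Proof -* Since $|\theta_\delta|\le C\Lambda$, we have $\|\hat g\|_{q,Q}\le C$. Let $\phi\in L^q(Q)$ with $\|\phi\|_{q',Q}\le1$, and let $z$ solve the adjoint problem $-z_t+A^*z=\phi$, $z(T)=0$. Then $\|z\|_{W^{2,1,q'}(Q)}\le C$.

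Let $z^n$ be the mean of $z$ over $I_n$, and put $z_\delta=P_hz^n$ on $I_n$. Then $\|z-z_\delta\|_{q',Q}\le C\rho$. Let $Y$ be the continuous, piecewise affine interpolant in time of $(y_h^n)$. Then $\|Y_t\|_{q,Q}\le C$ and $\|Y-y_\delta\|_{q,Q}\le C\tau$.

By (3.1) and (3.5), $\int_0^T\big((Y_t-\hat g,z_\delta)+a(y_\delta,z_\delta)\big)dt=0$. Integrating by parts in time and using $Y(0)=\hat y(0)$, we find

$$\int_Q(y_\delta-\hat y)\phi=\int_Q(Y-y_\delta)z_t+\int_Q(Y_t-\hat g)(z-z_\delta)+\tau\sum_na(y_h^n,z^n-P_hz^n).$$

The first two terms are $O(\rho)$. In the last one we write $a(y_h^n,\cdot)=a(y_h^n-u^n,\cdot)+(Au^n,\cdot)$. By (1.2), (3.2) and (3.7), this term is $O(h^2)$. Taking the supremum over $\phi$ finishes the proof. ■

**Theorem 3.1.** *Assume (H1)–(H4), and let the meshes be as in Section 3.1. For $\delta$ small and all $v\in U_{ad}$, the states $y=y(v)$ and $y_\delta=y_\delta(v)$ satisfy*

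$$\sup_{0<t\le T}\|y(t)-y_\delta(t)\|_q\le C(\tau+h^2)^{1-1/q},\tag{3.17}$$

$$\|\nabla(y-y_\delta)\|_{q,Q}\le C(\tau+h^2)^{1/2},\tag{3.18}$$

$$\sup_{0<t\le T}\|y(t)-y_\delta(t)\|_\infty\le C(\tau+h^2)^{\alpha}.\tag{3.19}$$

*Proof - Step 1: comparison of $\hat y$ and $y$.* In this proof we put

$$e=\hat y-y,\qquad\Phi(s)=|s|^{q-2}s,\qquad\mathcal E(t)=\int_\Omega|e|^{q-2}|\nabla e|^2.$$

The function $e$ is continuous on $[0,T]$ with values in $L^q(\Omega)$. By analyticity of the semigroup, it belongs to $W^{2,1,q}$ away from $t=0$. We may therefore test its equation with $\Phi(e)$:

$$\frac1q\frac d{dt}\|e\|_q^q+c\,\mathcal E\le(f(y)-f(y_\delta),\Phi(e))-(\theta,\Phi(e))+(\theta_\delta,\Phi(e)).\tag{3.20}$$

Put $w=y-\psi$, $w_\delta=y_\delta-\psi_\delta$, $\xi=w_\delta-\Pi_hw$, and

$$\phi=|\hat y-y_\delta|+|\psi_\delta-\psi|+|\Pi_hw-w|+w_\delta^-,$$

where $w_\delta^-=\max\{-w_\delta,0\}$. Then $|e-\xi|\le\phi$. By (3.7), $\|\nabla w_\delta\|_{q,Q}\le C$. Hence Lemma 3.2, (3.2) and (3.3) give

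$$\|\phi\|_{q,Q}\le C\rho.\tag{3.21}$$

The first term on the right of (3.20) is at most $C(\|e\|_q^q+\|\phi\|_q^q)$. Where $\theta>0$ we have $y=\psi$, so $e=(\hat y-y_\delta)+w_\delta+(\psi_\delta-\psi)\ge-\phi$. Thus

$$-(\theta,\Phi(e))\le\|\theta\|_q\|\phi\|_q^{q-1}.$$

The function $\theta_\delta$ may change sign, so the last term needs a different argument. If $\lambda_j>0$, then $\xi_j:=\xi(x_j)=-w(x_j)\le0$. For every $\kappa>0$,

$$|\Phi(e)-\Phi(\xi_j)|\le\kappa|\xi_j|^{q-1}+C_\kappa|e-\xi_j|^{q-1}.$$

Choose $\kappa$ so that $\kappa\|\varphi_j^*\|_1\le1$ for all $j$ and $h$. Since $(\varphi_j^*,1)=1$ and $\Phi(\xi_j)=-|\xi_j|^{q-1}$, we obtain

$$(\varphi_j^*,\Phi(e))\le Ch^{-d}\int_{B_j}|e-\xi_j|^{q-1}.\tag{3.22}$$

Let $c_j$ be the constant of Lemma 1.1 for $B_j$. The identity $\xi_j-c_j=(\varphi_j^*,\xi-e)+(\varphi_j^*,e-c_j)$ gives

$$\int_{B_j}|e-\xi_j|^q\le C\int_{B_j}\big(|e-c_j|^q+\phi^q\big)\le C\int_{B_j}\big(h^2|e|^{q-2}|\nabla e|^2+\phi^q\big).$$

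Multiply (3.22) by $\lambda_j$ and sum over $j$. The inequalities of Hölder and Young yield

$$(\theta_\delta,\Phi(e))\le C\|\Lambda\|_q\big(h^2\mathcal E+\|\phi\|_q^q\big)^{1-1/q}\le\frac c2\mathcal E+Ch^{2(q-1)}\|\Lambda\|_q^q+C\|\Lambda\|_q\|\phi\|_q^{q-1}.$$

We insert these bounds into (3.20) and integrate in time. Both $\theta$ and $\Lambda$ are bounded in $L^q(Q)$. By (3.4), (3.21) and Gronwall's lemma,

$$\sup_{0\le t\le T}\|e(t)\|_q^q+\int_0^T\mathcal E\,dt\le C\rho^{q-1}.\tag{3.23}$$

Below, $u$ is the step function of Lemma 3.1. By that lemma and Lemma 3.2,

$$u-y=e+(u-\hat y),\qquad\|u-\hat y\|_{q,Q}\le C\rho.\tag{3.24}$$

*Step 2: proof of (3.17) and (3.19).* Fix $t\in I_n$. Let $W$ be the union of the intervals $I_k$ with $|t_k-t_n|\le h^2$. Then $\rho/2\le|W|\le2\rho$. For these $k$,

$$\|y_h^n-y_h^k\|_q\le C|t_n-t_k|^{1-1/q}\le Ch^2\rho^{-1/q},$$

because $k\ne n$ is possible only if $\tau\le h^2$. Let $\tilde u$ and $\tilde y$ be the means of $u$ and $y$ over $W$. From (3.7), (3.23), (3.24) and $\|y\|_X\le C$ we get

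$$\|y_h^n-\tilde u\|_q\le Ch^2\rho^{-1/q},\qquad\|\tilde u-\tilde y\|_q+\|\tilde y-y(t)\|_q\le C\rho^{1-1/q}.$$

This proves (3.17).

Moreover $\|\tilde u\|_{W^{2,q}}+\|\tilde y\|_{W^{2,q}}\le C\rho^{-1/q}$. The inverse inequality for $y_h^n-\Pi_h\tilde u$ and (3.2) give

$$\|y_h^n-\tilde u\|_\infty\le Ch^{2-d/q}\rho^{-1/q}\le C\rho^\alpha.$$

By (1.4), $\|\tilde u-\tilde y\|_\infty\le C\rho^\alpha$. By Hölder continuity in time, $\|\tilde y-y(t)\|_\infty\le C\rho^\alpha$. This proves (3.19).

*Step 3: proof of (3.18).* Put $r=\rho^{1/2}$. Cover $\Omega$, with bounded overlap, by sets $B=\Omega\cap B(x,r)$ with $x\in\Omega$. Each is convex and contains a ball of radius $cr$. With $c_B$ from Lemma 1.1, the scaled interpolation inequality gives

$$\|\nabla(u-y)\|_{q,B}\le Cr^{-1}\|u-y-c_B\|_{q,B}+Cr\|D^2(u-y)\|_{q,B}.$$

We sum the $q$-th powers, integrate in time, and use (3.23) and (3.24):

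$$\|\nabla(u-y)\|_{q,Q}^q\le Cr^{-q}\Big(r^2\int_0^T\mathcal E\,dt+\rho^q\Big)+Cr^q\le C\rho^{q/2}.$$

Since $\|y_h-u\|_{(1)}\le Ch$, the proof is complete. ■

**Remark 3.1.** The theorem also holds for the semilinear equation considered in [2, Theorem 3.2], with $y_h^0=\Pi_hy_0$. In the proofs one sets $\psi,\theta,\sigma,\lambda$ equal to zero and drops the sign constraints and the term $w_\delta^-$.

### 3.3. Sharpness.

For the heat equation with zero initial value, the proof of Lemma 3.2 gives the order $\rho$ in $L^q(Q)$. With an obstacle, passing from $L^\infty(L^q)$ to a weaker Lebesgue norm gains nothing.

**Theorem 3.2.** *Assume (H2) and (H3), and consider (1.1) with $A=-\Delta$, $b=0$, $f=0$ and $\psi=y_0=0$. For every mesh with cellwise affine elements as in Section 3.1 and every small $\delta$, there is $v\in U_{ad}$ such that*

$$\int_{I_n}(v,\chi)\,dt=0\quad\text{for all }n\text{ and all }\chi\in\mathcal Y_h,\qquad\|y(v)\|_{1,Q}\ge c(\tau+h^2)^{1-1/q}.$$

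*In particular $y_\delta(v)=0$. Thus the order in (3.17) cannot be improved uniformly on $U_{ad}$, even in $L^1(Q)$.*

*Proof -* Choose $\vartheta\in C_c^\infty(]0,1[)$ with mean zero and $\vartheta(1/2)=1$. Choose an even, nonzero $\beta\in C_c^\infty(B(0,1))$ with mean zero. In each cell take a ball $B(x_K,c_0h)$, and put

$$\beta_h(x)=\sum_K\beta\Big(\frac{x-x_K}{c_0h}\Big).$$

Both $\beta_h$ and $\Delta\beta_h$ are orthogonal to $\mathcal Y_h$. There are at least $ch^{-d}$ cells, so $\int_\Omega\beta_h^+\ge c$. With $r=\max\{\tau,h^2\}$, define

$$\zeta(x,t)=c_1r^{1-1/q}\,\vartheta(t/r)\times\begin{cases}1&\text{if }\tau\ge h^2,\\\beta_h(x)&\text{if }\tau<h^2.\end{cases}\tag{3.25}$$

Then $\zeta\in X$, $\zeta(0)=0$ and $\|\zeta\|_X\le Cc_1$. For a fixed small $c_1>0$, the control $v=\Delta\zeta-\zeta_t$ belongs to $U_{ad}$. In both cases its moments vanish as required.

The function $z=y(v)+\zeta$ solves the Neumann problem $z_t-\Delta z=\theta\ge0$, $z(0)=0$. Hence $z\ge0$, and $\int_\Omega z(t)$ is nondecreasing. Also $z\ge\zeta$, because $y(v)\ge0$. For $t\ge r$ it follows that

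$$\int_\Omega y(v)(t)=\int_\Omega z(t)\ge\int_\Omega\zeta^+(r/2)\ge cr^{1-1/q}.$$

Since $\rho/2\le r\le T/2$, integration in time gives the result. ■

**Remark 3.2.** The lower bound applies to every method that uses the control only through these moments. Such a method returns the same answer for $v$ and for $0$, and $y(0)=0$.

## 4. Approximation of the control problem.

### 4.1. Perturbation of the state constraint and of the control.

For $s\ge0$ put

$$V(s)=\inf\{J(y(v),v):v\in U_{ad},\ F(x,t,y(v))\le s\text{ on }\overline Q\}.$$

The next statement is the analogue of [2, Proposition 4.1].

**Proposition 4.1.** *The infimum $V(s)$ is attained, and $V(s)\to V(0)=\min(\mathcal P)$ as $s\to0$.*

*Proof -* The set $U_{ad}$ is weakly sequentially compact. By Proposition 2.1 and (H5), the constraint passes to weak limits and the cost is weakly lower semicontinuous. This gives existence. As $s\to0$, weak limit points of minimizers are feasible for $(\mathcal P)$, so $V(0)\le\liminf V(s)$. Finally, $V(s)\le V(0)$. ■

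We use the cellwise affine elements of Section 3.1. Let $\pi_\delta$ be the averaging over the sets $K\times I_n$, and let $U_\delta$ consist of the elements of $U_{ad}$ that are constant on these sets. By Jensen's inequality and density, $\pi_\delta U_{ad}=U_\delta$ and $\pi_\delta v\to v$ in $L^q(Q)$.

**Proposition 4.2.** *For $\delta$ small, $v\in U_{ad}$ and $0<t\le T$,*

$$\begin{aligned}\|y(v)(t)-y_\delta(\pi_\delta v)(t)\|_2&\le C\big(\rho^{1-1/q}+h\|v-\pi_\delta v\|_{2,Q}\big),\\\|y(v)(t)-y_\delta(\pi_\delta v)(t)\|_\infty&\le C(\tau+h^{q'})^\alpha.\end{aligned}$$

*Proof -* Let $\pi_h$ be the averaging over the cells in space only. The scheme uses only time means of the control, so $y_\delta(\pi_\delta v)=y_\delta(\pi_hv)$. By Theorem 3.1, it remains to estimate $e=y(v)-y(\pi_hv)$.

For $p\in\{2,q\}$, test the equation for $e$ with $z=|e|^{p-2}e$, and put $\mathcal E_p=\int_\Omega|e|^{p-2}|\nabla e|^2$. By complementarity, the slack variables give a nonpositive contribution. The inequalities of Poincaré and Hölder give

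$$(v-\pi_hv,z)=(v-\pi_hv,z-\pi_hz)\le Ch\|v-\pi_hv\|_p\|\nabla z\|_{p'}\le Ch\|v-\pi_hv\|_p\,\mathcal E_p^{1/2}\|e\|_p^{p/2-1}.$$

We absorb $\mathcal E_p$ by Young's inequality and apply Gronwall's lemma. This gives

$$\sup_t\|e(t)\|_p\le Ch\|v-\pi_hv\|_{p,Q}.$$

The case $p=2$ proves the first estimate, since $\|v-\pi_hv\|_{2,Q}\le\|v-\pi_\delta v\|_{2,Q}$.

For $p=q$ and $r=\min\{h^{q'},T\}$ we have $\sup_t\|e(t)\|_q\le Cr^{1-1/q}$, and also $\|e\|_X\le C$. Apply (1.4) to the mean of $e$ over an interval of length $r$, and use Hölder continuity in time. This gives $\|e\|_{\infty,Q}\le Ch^{q'\alpha}$. Since $h^2\le h^{q'}$, the second estimate follows. ■

### 4.2. The discrete control problem.

Only the additional state constraint is given a tolerance:

$$(\mathcal P_\delta^\varepsilon)\quad\begin{cases}\text{minimize }\ J(y_\delta(v),v)\ \text{ over }v\in U_\delta\\\text{subject to }\ F\big(x_j,t_n,y_\delta(v)(x_j,t_n)\big)\le\varepsilon\quad\text{for all }j\text{ and }1\le n\le N.\end{cases}$$

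Let $\varpi_\delta$ be the supremum, over $v\in U_{ad}$ and all $K$ and $n$, of the oscillation of $F(x,t,y(v)(x,t))$ on $K\times\overline I_n$. The states form a compact subset of $C(\overline Q)$, so $\varpi_\delta\to0$ as $\delta\to0$.

**Theorem 4.1.** *Assume (H1)–(H5), and let $\bar v$ solve $(\mathcal P)$. There is $C_*$ such that the following holds for $\delta$ small and $\varepsilon\ge C_*(\tau+h^{q'})^\alpha$.*

*i) Problem $(\mathcal P_\delta^\varepsilon)$ has a solution $v_\delta$, and*

$$V(2\varepsilon+\varpi_\delta)-C\rho^{1-1/q}\le\min(\mathcal P_\delta^\varepsilon)\le V(0)+C\rho^{1-1/q}+R_\delta,\tag{4.1}$$

*where*

$$R_\delta=Ch\|\bar v-\pi_\delta\bar v\|_{2,Q}+\int_Q\big(G(x,t,\pi_\delta\bar v)-G(x,t,\bar v)\big).$$

*ii) If $(h,\tau,\varepsilon)\to0$ under the above condition on $\varepsilon$, then $\min(\mathcal P_\delta^\varepsilon)\to\min(\mathcal P)$. Every sequence of solutions $v_\delta$ has a subsequence converging weakly in $L^q(Q)$ to a solution of $(\mathcal P)$. Along this subsequence the discrete states converge uniformly to the corresponding state.*

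*iii) Suppose that $G=G(v)$, that $G(v)-\nu v^2$ is convex for some $\nu>0$, and that $V(s)\ge V(0)-\gamma s$ for some $\gamma\ge0$ and all $s\ge0$. Then*

$$|\min(\mathcal P_\delta^\varepsilon)-\min(\mathcal P)|\le C(\tau+h^2)^{1-1/q}+\gamma(2\varepsilon+\varpi_\delta).$$

*Without state constraint, that is for $F\equiv-1$, the condition on $V$ holds with $\gamma=0$.*

*Proof -* i) By (3.19), all continuous and discrete states are uniformly bounded. We may therefore treat $F$, $L$ and $\ell$ as Lipschitz in $y$.

By Proposition 4.2, $\pi_\delta\bar v$ is feasible for $(\mathcal P_\delta^\varepsilon)$ if $C_*$ is large, and its cost is at most the right-hand side of (4.1). The feasible set is compact and the cost is continuous, so a solution $v_\delta$ exists.

By (3.19), and for $C_*$ large, $F(x,t,y(v_\delta))\le\varepsilon+C\rho^\alpha\le2\varepsilon$ at the points $(x_j,t_n)$. Hence it is at most $2\varepsilon+\varpi_\delta$ on $\overline Q$. With (3.17) we obtain

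$$V(2\varepsilon+\varpi_\delta)\le J(y(v_\delta),v_\delta)\le\min(\mathcal P_\delta^\varepsilon)+C\rho^{1-1/q}.\tag{4.2}$$

ii) We have $R_\delta\to0$, because $\pi_\delta\bar v\to\bar v$ in $L^q(Q)$ and $G$ is continuous with growth of order at most $q$. The values converge by (4.1) and Proposition 4.1. The set $U_{ad}$ is weakly sequentially compact. A weak limit of the $v_\delta$ is feasible by Proposition 2.1, and optimal by (4.2) and lower semicontinuity. Uniform convergence of the states follows from Proposition 2.1 and (3.19).

iii) Jensen's inequality for $G(v)-\nu v^2$ and the orthogonality of $\pi_\delta$ give

$$R_\delta\le Ch\|\bar v-\pi_\delta\bar v\|_{2,Q}-\nu\|\bar v-\pi_\delta\bar v\|_{2,Q}^2\le\frac{C^2h^2}{4\nu}.$$

It remains to insert this into (4.1). ■

Part iii) requires no uniqueness or additional regularity of $\bar v$, no second-order condition and no strict complementarity. Its order is optimal over bounded sets of obstacles.

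**Proposition 4.3.** *Assume (H2) and (H3). Let $A=-\Delta$, $b=0$, $f=0$, $y_0=0$, $F\equiv-1$, and*

$$J(y,v)=\int_\Omega y(T)+\int_Q(|v|+v^2).$$

*For every small $\delta$ there is an obstacle satisfying (H4), with $\|\psi\|_{W^{2,1,q}(Q)}\le1$, such that for all $\varepsilon\ge0$*

$$\min(\mathcal P)-\min(\mathcal P_\delta^\varepsilon)\ge c(\tau+h^2)^{1-1/q}.$$

*Proof -* Take $\psi=\zeta$ from (3.25), with $c_1$ small. Then $\psi_h^n=0$ for all $n$, and $y_h^0=0$. Hence the zero control has discrete state zero, and $\min(\mathcal P_\delta^\varepsilon)\le0$.

For any $v$, write $y(v)=z+z_v$, where $z$ and $z_v$ solve the Neumann heat equation with zero initial value and loads $\theta$ and $v$. Then $z\ge0$ and $z\ge\zeta-z_v$, so $z\ge\zeta^+-z_v^+$. Moreover $\int_\Omega z_v^+(t)\le\int_Qv^+$, and $\int_\Omega z(t)$ is nondecreasing. Therefore

$$\int_\Omega y(T)\ge\int_\Omega\zeta^+(r/2)-\int_Qv^++\int_Qv\ge cr^{1-1/q}-\|v\|_{1,Q}.$$

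Thus $J(y(v),v)\ge cr^{1-1/q}$ for every $v\in U_{ad}$. ■

## 5. Conclusion.

Under (H1)–(H4) and on quasi-uniform meshes, the worst-case error of the scheme for controls in a ball of $L^q$ has the exact order $(\tau+h^2)^{1-1/q}$, in every Lebesgue norm between $L^1(Q)$ and $L^\infty(L^q)$. This allows the control problem to be discretized with exact complementarity and independent steps $h$ and $\tau$.

Two questions remain open. We do not know the optimal order on convex domains where (H3) fails. When the additional state constraint is active, we do not claim that the contribution of $\varepsilon$ and $\varpi_\delta$ to (4.1) is optimal.
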